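\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uZ{{\underline{\theta}}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\rank{{\rm rank}}
\def\Pen{{\rm Pen}}
\def\vol{{\rm vol}}
\newcommand{\sz}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Persistence of the rank condition in DL]
{Persistence of the rank condition and global $\cL^2$ minimization for geometrically adapted gradient descent in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

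\begin{abstract}
T. Chen proved that the geometrically adapted gradient flow minimizes the $\cL^2$ cost of an overparametrized Deep Learning (DL) network at a uniform exponential rate, assuming that the Jacobian has full rank along the entire orbit. We prove that this assumption holds, with probability tending to one as the width grows, for fully connected networks of any depth with Gaussian initial data and the usual smooth activations. The inputs need only be distinct, the target is arbitrary, and the required width does not depend on its size. The result includes the maximal update (feature learning) scaling. It rests on a lower bound for the Neural Tangent Kernel that holds uniformly in the widths, at all parameters whose outputs lie outside a fixed cone of measure zero. For small initial outputs, we obtain global orbits and convergence of the parameters, for every target, at twice any widths that admit full rank. We also show that the rank condition can fail on an open set of initial data, at every width.
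\\ \\
MSC classes: 68T07, 03C64, 58K05
\end{abstract}

\maketitle

\section{Introduction and Main Results}

The geometrically adapted gradient flow of Chen \cite{ch} moves the weights and biases of a Deep Learning (DL) network in such a way that the outputs follow the Euclidean gradient flow of the $\cL^2$ cost. It is a continuous time Gauss--Newton method. The main result of \cite{ch}, Theorem 2.1 there, states that the cost decays exactly like $e^{-2s/N}$, where $N$ is the number of training inputs, {\em provided that the Jacobian has full rank along the whole orbit}. To obtain a minimizer, one must further assume that the parameters converge. Whether the rank is preserved is left open in \cite[Section 2.1]{ch}. There are two obstacles: in finite time, an orbit may reach a point of lower rank, or it may escape to infinity.

We show that both events are governed by the outputs alone. Theorem \ref{thm-cone} provides a closed cone $\cS$ of measure zero in output space, {\em the same for all widths}, away from which the Neural Tangent Kernel (NTK) \cite{jgh} satisfies a lower bound. The bound is uniform in the widths, and is valid arbitrarily far from any initial point. Since the outputs move on a straight line and $\cS$ is a cone, a typical orbit can only break down while its outputs are comparable in size to the initial outputs.

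From this we derive our main result, Theorem \ref{thm-main}. For wide networks of any depth with Gaussian initial data, the rank condition holds for all times, with probability tending to one. This is true for every target, and for all of its positive multiples at once. It holds for the flow of \cite{ch} and for its counterpart in the maximal update scaling of Yang and Hu \cite{yh}. For targets outside $\cS$ the parameters converge exponentially, and in the maximal update scaling the NTK stays bounded below along the entire orbit, uniformly in the width. In Section \ref{sec-min}, we treat narrow networks with small initial outputs. There we obtain convergence of the parameters for every target, at widths within a factor of two of those needed for full rank. Section \ref{sec-loss} shows that the rank assumption cannot simply be deleted from Chen's theorem, even for almost all initial data.

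The global existence results for Gauss--Newton dynamics in nonlinear networks that we know of are perturbative. In \cite{zmg,cai,cay}, a large width or output scale keeps the orbit near its initial point, as in lazy training \cite{cob}. The closest work is that of Arbel, Menegaux and Wolinski \cite{amw}. They consider one hidden layer in the mean field scaling, and exclude blow-up when the initial output layer is already almost optimal. In all of these works, the initial residual must be small on a scale set by the initial NTK; we impose no such condition. Chen and Moore \cite{cm} prove full rank on an open set of parameters, but not its persistence. A related persistence property is observed numerically in \cite{zwy}, where its proof is posed as a problem. For standard gradient dynamics in feature learning scalings, the results of \cite{cb,ppp,cyzg} give global optimality under the assumption that training converges.

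Our method builds on several known ideas. Lifting paths with the Penrose inverse is the continuation method of \cite{sus}. For a single map, the obstructions to lifting are the generalized critical values \cite{rab}, which form a null set if the map is tame \cite{kos,iof}; volume bounds for nearly critical values go back to \cite{yom}. Removing neurons by reweighting the remaining ones is a familiar compression device, see \cite{wlp,op}. In Section \ref{sec-min} we use Kurdyka's argument for bounding the length of orbits \cite{kur}. The new points are a Sard theorem that is uniform over all widths, for activations that are not homogeneous, and its use through the cone property.

Our constants depend on the data and on the depth, and are not explicit. For targets in $\cS$, Theorem \ref{thm-main} gives the rank condition and the decay of the cost, but does not assert convergence of the parameters.

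\subsection{Definition of the mathematical model}

We use the model of \cite{ch}. Training inputs $x_j^{(0)}\in\R^M$, $j=1,\dots,N$, pass through $L\geq1$ hidden layers and an affine output layer,
\begin{align*}
 x_j^{(\ell)}&=\sigma(W_\ell x_j^{(\ell-1)}+b_\ell)\in\R^{M_\ell},\qquad \ell=1,\dots,L,\\
 x_j[\uZ]&=W_{L+1}x_j^{(L)}+b_{L+1}\in\R^Q .
\end{align*}
Here $\sigma$ acts componentwise, and $\uZ\in\R^K$ collects all weights and biases. We put $n:=QN$, identify $\R^n$ with $\R^{Q\times N}$, and write $\ux[\uZ]\in\R^n$ for the outputs and $D[\uZ]\in\R^{n\times K}$ for their Jacobian. The cost for a target $\uy\in\R^n$ is
\[
 \cC[\ux]=\frac1{2N}|\ux-\uy|^2 .
\]
The class labels $\uy_\omega$ of \cite{ch} are a special case. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. We set $u_N:=(1,\dots,1)^T\in\R^N$.

Throughout the paper, we assume the following.
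\begin{itemize}
\item[(A)] The activation $\sigma\in C^1(\R)$ has a locally Lipschitz derivative, the functions $\sigma'(z)$ and $\sigma(z)-z\sigma'(z)$ are bounded, and $\sigma$ is definable in an o-minimal structure on the real field that contains $\exp$.
\end{itemize}
This is more than \cite{ch} requires, but it covers tanh, the logistic function, softplus, SiLU, and piecewise polynomial smoothings of ReLU and leaky ReLU, by \cite{wil}, as well as GELU, by \cite{spe}.

Let $m_0=m_{L+1}=1$ and $m_\ell=M_\ell$ for $1\le\ell\le L$. We introduce normalized parameters
\begin{equation}\label{eq-norm}
 A_\ell:=(m_{\ell-1}/m_\ell)^{1/2}\,W_\ell,\qquad \beta_\ell:=m_\ell^{-1/2}\,b_\ell,\qquad \ell=1,\dots,L+1,
\end{equation}
and define
\[
 |\uZ|_\mu^2:=\sum_\ell\big(|A_\ell|^2+|\beta_\ell|^2\big),\qquad
 \sz{\uZ}:=2+\max_\ell\max\big\{\|A_\ell\|,|\beta_\ell|\big\}.
\]
The metric $\mu$ encodes the layerwise learning rates of the maximal update scaling \cite{yh,ysb}; for $L=1$ this is the mean field scaling. The function $\sz{\cdot}$ is $1$-Lipschitz with respect to $|\cdot|_\mu$.

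\subsection{The geometrically adapted flow}

Let $g$ be a constant inner product on $\R^K$, and let $D^*$ be the adjoint of $D$ with respect to $g$. The associated NTK is $DD^*$, and we write $\nu_g[\uZ]^2$ for its smallest eigenvalue, with $\nu_g\geq 0$. On the open set
\[
 U:=\{\uZ\in\R^K\,|\,\rank(D[\uZ])=n\}
\]
we have the Penrose inverse $\Pen_g[D]=D^*(DD^*)^{-1}$. The vector $\Pen_g[D]v$ is the $g$-shortest solution of $D\eta=v$, and its length is at most $|v|/\nu_g$. The adapted flow is
\begin{equation}\label{eq-flow}
 \partial_s\uZ=-\Pen_g[D[\uZ]]\,\nabla_{\ux}\cC[\ux[\uZ]],\qquad \uZ(0)=\uZ_0\in U .
\end{equation}
For Euclidean $g$, the right hand side equals $-\Pen[D]\Pen[D]^T\nabla_{\uZ}\cC$, so that \eqref{eq-flow} is exactly the flow of \cite{ch}.

As in \cite{ce}, we substitute $t=1-e^{-s/N}$. With $\ux_0:=\ux[\uZ_0]$, the flow and its outputs become
\begin{equation}\label{eq-lift}
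 \partial_t\uZ=\Pen_g[D[\uZ]](\uy-\ux_0),\qquad \ux(t)=(1-t)\ux_0+t\uy .
\end{equation}
The vector field is locally Lipschitz on $U$. Let $[0,T)$ be the maximal interval of existence of \eqref{eq-lift} in $U$. We call the orbit {\em global} if $T\geq1$. This means that the solution of \eqref{eq-flow} exists for all $s\geq0$, with
\begin{equation}\label{eq-rate}
 \rank(D[\uZ(s)])=QN,\qquad \cC[\ux[\uZ(s)]]=e^{-2s/N}\cC[\ux_0] .
\end{equation}
If $T>1$, then the point $\uZ_*\in U$ reached at $t=1$ has zero cost, and
\begin{equation}\label{eq-par}
 |\uZ(s)-\uZ_*|_g\leq Ce^{-s/N},
\end{equation}
where $C$ is the maximal speed of \eqref{eq-lift} on $[0,1]$.

\subsection{Definable sets}

We use the following standard facts on o-minimal structures \cite{vdd,vdm}. Sets and functions given by first order formulas in definable objects are definable, and are Borel.
\begin{itemize}
\item[(O1)] A definable subset of $\R$ is a finite union of points and intervals.
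\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] For a definable family of real functions of one variable, there is $J<\infty$ such that the domain of each member splits into at most $J$ points and open intervals, and the member is $C^1$ and monotone on each of these intervals.
\item[(O4)] A definable map on $\Sigma\subset\R^n$ is $C^1$ on an open set $\Sigma'\subset\Sigma$ with $\vol(\Sigma\setminus\Sigma')=0$.
\end{itemize}

\section{Global orbits in overparametrized DL networks}\label{sec-global}

All of our existence results follow from the next theorem, which is proved in Section \ref{sec-cone}.

\begin{theorem}\label{thm-cone}
There is a closed definable set $\cS\subset\R^n$ of Lebesgue measure zero, depending only on $\sigma$, $L$, $Q$ and the training inputs, with the following properties.
\begin{itemize}
\item[(a)] $\cS$ is invariant under $(x_j)_j\mapsto(\Phi x_j+b)_j$ for all $\Phi\in GL(Q)$ and $b\in\R^Q$. In particular, $\kappa\cS=\cS$ for all $\kappa>0$.
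\item[(b)] For every compact $\cK\subset\R^n\setminus\cS$ there is $c_\cK>0$ such that, for all widths $M_1,\dots,M_L$ and all $\uZ$ with $\ux[\uZ]\in\cK$,
\begin{equation}\label{eq-ntk}
 \nu_\mu[\uZ]\geq\frac{c_\cK}{\sz{\uZ}\log\sz{\uZ}} .
\end{equation}
In particular, $\ux[\uZ]\notin\cS$ implies $\uZ\in U$.
\end{itemize}
\end{theorem}

Our main theorem is the following.

\begin{theorem}\label{thm-main}
Assume that the training inputs are distinct, that $\sigma$ is not affine, and that $M_1=\dots=M_L=m$. Let $\uZ_0$ have $b_{L+1}=0$, and otherwise independent centered Gaussian entries, of variance $1$ in $W_1,b_1,\dots,b_L$, of variance $1/m$ in $W_2,\dots,W_L$, and of standard deviation $\tau_m>0$ in $W_{L+1}$. Consider either of the cases
\begin{itemize}
\item[(E)] $g$ is Euclidean and $\tau_m\to0$, as for the standard choice $\tau_m=m^{-1/2}$;
\item[($\mu$)] $g=\mu$ and $\tau_m\leq1/m$, as for the maximal update choice $\tau_m=1/m$.
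\end{itemize}
Then for every $\uy\in\R^n$, the following statements hold on an event whose probability tends to $1$ as $m\to\infty$.
\begin{itemize}
\item[(i)] For all $\kappa>0$, the orbit with target $\kappa\uy$ is global. That is, the rank condition and the exponential law \eqref{eq-rate} hold for all $s\geq0$.
\item[(ii)] If $\uy\notin\cS$, each of these orbits converges to a global minimizer, at the rate \eqref{eq-par}.
\item[(iii)] If $\uy\notin\cS$, then in case $(\mu)$ the orbit with target $\uy$ satisfies
\[
 \inf_{s\geq0}\nu_\mu[\uZ(s)]\geq c,\qquad |\uZ(s)-\uZ_*|_\mu\leq Ce^{-s/N},
\]
with deterministic constants $c,C>0$ that do not depend on $m$.
\end{itemize}
\end{theorem}

On this event, the a priori stopping time $\frac N2\log(\cC[\ux_0]/\epsilon)$ of \cite{ch} is therefore valid with no assumption on the orbit.

\begin{remark}
It matters that (i) allows $\uy\in\cS$, because class labels are not generic. For example, let $L=1$ and $\sigma=\tanh$. Order the inputs by a linear functional that separates them, and suppose that two neighbours have the same label. Place a neuron of slope $R$ in each of the other gaps. With suitable fixed output weights, the outputs tend to $\uy$ as $R\to\infty$. The rows of $D$ belonging to the two neighbours differ by $O(e^{-cR})$, while $\sz{\uZ}=O(R)$. Hence $\uy\in\cS$, by \eqref{eq-ntk}.
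\end{remark}

\subsection{Continuation of orbits}

\begin{lemma}\label{lem-cont}
For any widths, any $g$ and any $\uZ_0\in U$, if $T<\infty$, then $(1-T)\ux_0+T\uy\in\cS$.
\end{lemma}

\begin{proof}
On any time interval on which $\ux(t)$ stays in a compact set $\cK$ disjoint from $\cS$, the bound \eqref{eq-ntk} gives
\begin{equation}\label{eq-osgood}
 |\partial_t\uZ|_\mu\leq C\sz{\uZ}\log\sz{\uZ},\qquad\text{hence}\qquad
 \big|\partial_t\log\log\sz{\uZ}\big|\leq C\quad\text{a.e.}
\end{equation}
If $g=\mu$, we may take $C=|\uy-\ux_0|/c_\cK$. For other $g$, we use the equivalence of norms on $\R^K$.

Suppose that $\ux(T)\notin\cS$. Then \eqref{eq-osgood} holds near $T$, so $\uZ$ and $\partial_t\uZ$ are bounded there, and $\uZ$ has a limit as $t\to T$. The limit has output $\ux(T)\notin\cS$, so it lies in $U$. The solution then extends beyond $T$, a contradiction.
\end{proof}

For $e\in\R^n$, we define
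\[
 \rho_{\uy}(e):=\inf\{\rho>0\,|\,\uy+\rho e\in\cS\}\in[0,\infty],\qquad
 \Lambda_{\uy}(e):=|e|+\frac{|\uy|}{\rho_{\uy}(e)},
\]
with $\Lambda_{\uy}(e):=\infty$ if $\rho_{\uy}(e)=0$. These functions do not depend on the widths, and $\Lambda_{\uy}(\alpha e)=\alpha\Lambda_{\uy}(e)$ for $\alpha>0$. In polar coordinates centered at $\uy$, almost every ray meets $\cS$ in a null set, which is finite by (O1). Therefore, for every $\uy$,
\begin{equation}\label{eq-ae}
 \rho_{\uy}(e)>0\quad\text{and}\quad\Lambda_{\uy}(e)<\infty\qquad\text{for almost every }e\in\R^n .
\end{equation}

\begin{proposition}\label{prp-crit}
Assume that $\Lambda:=\Lambda_{\uy}(\ux_0)<\infty$, and that for some $\lambda>0$ we have $\nu_g\geq\lambda$ on the closed $g$-ball of radius $\Lambda/\lambda$ around $\uZ_0$. Then for every $\kappa>0$, the orbit with target $\kappa\uy$ has $T\geq1$. If $\uy\notin\cS$, it has $T>1$.
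\end{proposition}

\begin{proof}
Let $\rho:=\rho_{\uy}(\ux_0)$ and $t_c:=(1+\kappa\rho)^{-1}\in[0,1)$. Inside the ball, the speed is at most $|\kappa\uy-\ux_0|/\lambda$, and
\[
 t_c\,|\kappa\uy-\ux_0|\leq|\uy|/\rho+|\ux_0|=\Lambda .
\]
So the orbit cannot leave the ball before time $t_c$. The ball is a compact subset of $U$, hence $T>t_c$. For $t_c<t<1$,
\[
 \ux(t)=t\kappa\Big(\uy+\frac{1-t}{t\kappa}\,\ux_0\Big),\qquad 0<\frac{1-t}{t\kappa}<\rho .
\]
Since $\cS$ is a cone, $\ux(t)\notin\cS$. Lemma \ref{lem-cont} gives $T\geq1$, and excludes $T=1$ if $\uy\notin\cS$.
\end{proof}

The usual perturbative argument needs the bound $\nu_g\geq\lambda$ on a ball of radius $|\kappa\uy-\ux_0|/\lambda$, which contains the whole orbit. The radius in Proposition \ref{prp-crit} is instead proportional to the initial output, and does not involve $\kappa$.

\subsection{Proof of Theorem \ref{thm-main}}

{\em Step 1: The kernel near the initial point.}
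Let $H_\ell$ be the matrix with columns $m_\ell^{-1/2}x_j^{(\ell)}$, and let $\Gamma_\ell:=H_\ell^TH_\ell$, for $0\leq\ell\leq L$. Given the earlier layers, the preactivations of the $m$ neurons in layer $\ell$ are independent centered Gaussian vectors in $\R^N$ with covariance $\Gamma_{\ell-1}+u_Nu_N^T$. Since $\sigma$ is Lipschitz, Chebyshev's inequality and induction show that $\Gamma_\ell$ converges in probability to
\[
 \Gamma_\ell^\infty={\mathbb E}\big[\sigma(z)\sigma(z)^T\big],\qquad
 z\sim{\mathcal N}(0,\Gamma_{\ell-1}^\infty+u_Nu_N^T),\qquad\Gamma_0^\infty=\Gamma_0 .
\]
These matrices are positive definite for $\ell\geq1$. Indeed, a null vector $v$ of $\Gamma^\infty_1$ satisfies $\sum_jv_j\sigma(w\cdot x_j^{(0)}+b)=0$ for all $w,b$. Our $\sigma$ is not a polynomial, since it is not affine and $\sigma'$ is bounded. For continuous non-polynomial $\sigma$, the functions $\sigma(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact set \cite{llps}. As the inputs are distinct, $v=0$. For $\ell\geq2$, the vector $z$ has full support in $\R^N$ by induction. A null vector then satisfies $\sum_jv_j\sigma(z_j)=0$ on all of $\R^N$, so that again $v=0$.

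A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+a$ with probability at least $1-e^{-a^2/2}$ \cite{ds}. Hence $\|A_\ell\|,|\beta_\ell|\leq3$ for all $\ell\leq L$, with probability tending to $1$. For two sets of hidden parameters with these norms at most $4$, we have
\begin{align*}
 |H_\ell|&\leq C(1+|H_{\ell-1}|),\\
 |H_\ell-H_\ell'|&\leq C\big(|A_\ell-A_\ell'|\,|H_{\ell-1}|+|H_{\ell-1}-H_{\ell-1}'|+|\beta_\ell-\beta_\ell'|\big),
\end{align*}
with $C$ independent of $m$. Thus $H_L$ is Lipschitz there with respect to $|\cdot|_\mu$, uniformly in $m$.

Consequently, there are constants $r_0\in(0,1]$ and $\lambda_0,C_0>0$, and events $\cE_m$ that depend only on the hidden layers, with ${\mathbb P}(\cE_m)\to1$, on which
\[
 \lambda_0^2\leq\Gamma_L\leq C_0
\]
whenever the hidden parameters are within $\mu$-distance $r_0$ of their initial values. On hidden parameters, the $\mu$-norm is at most the Euclidean norm. The gradient of $\xi\cdot\ux$ with respect to $A_{L+1}$ is $\xi H_L^T$, and with respect to $W_{L+1}$ it is $\sqrt m\,\xi H_L^T$. On $\cE_m$, we therefore have $\nu_g\geq\lambda_m$ on the closed $g$-ball of radius $r_0$ around $\uZ_0$, where
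\[
 \lambda_m=\lambda_0\sqrt m\quad\text{in case (E)},\qquad \lambda_m=\lambda_0\quad\text{in case }(\mu).
\]

{\em Step 2: Proof of (i) and (ii).}
Write $\ux_0=\sqrt m\,\tau_m e$. Given the hidden layers, the rows of $e$ are independent with law ${\mathcal N}(0,\Gamma_L)$. On $\cE_m$, the conditional density of $e$ is thus at most $C\exp(-|e|^2/(2C_0))$, with $C$ independent of $m$. Proposition \ref{prp-crit} applies on $\cE_m$ as soon as
\begin{equation}\label{eq-event}
 \Lambda_{\uy}(e)\leq\frac{r_0\lambda_m}{\sqrt m\,\tau_m} .
\end{equation}
In both cases, the right hand side tends to infinity. The function $\Lambda_{\uy}$ does not depend on $m$, and is finite almost everywhere by \eqref{eq-ae}. By dominated convergence, the probability that $\cE_m$ occurs and \eqref{eq-event} fails tends to zero. Neither event involves $\kappa$, so (i) and (ii) follow.

{\em Step 3: Proof of (iii).}
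Let $t_0:=\min\{\frac12,\lambda_0r_0/(|\uy|+1)\}$. The segment $\{t\uy\,|\,t_0\leq t\leq1\}$ does not meet $\cS$. Choose $\delta\in(0,1]$ such that its closed $\delta$-neighborhood $\cK$ does not meet $\cS$ either. Since $\tau_m\leq1/m$, with probability tending to $1$ we also have $|\ux_0|\leq\delta$ and $\|A_{L+1}\|\leq3$, so that $\sz{\uZ_0}\leq5$.

For $t\leq t_0$, the orbit stays in the ball of Step 1, where $\nu_\mu\geq\lambda_0$ and $\sz{\uZ}\leq6$. For $t_0\leq t\leq1$, we have $\ux(t)\in\cK$, and \eqref{eq-osgood} yields
\[
 \log\log\sz{\uZ}\leq\log\log6+(|\uy|+1)/c_\cK .
\]
By \eqref{eq-ntk}, we conclude that $\nu_\mu\geq c$ for all $t\in[0,1]$, with $c$ independent of $m$. Then \eqref{eq-par} holds with $C=(|\uy|+1)/c$.
\qed

\subsection{Networks with many outputs}

If $Q\geq N$, no condition on the widths or on the scale of the initial data is needed beyond full rank at time zero.

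\begin{corollary}
Let $Q\geq N$. For any widths, any $g$ and any target, the orbit of almost every $\uZ_0\in U$ is global.
\end{corollary}

\begin{proof}
The affinely independent $N$-tuples in $\R^Q$ form a single open orbit of the group in Theorem \ref{thm-cone}(a). As $\cS$ is invariant and null, it lies in the complement of this orbit, an algebraic set of codimension $Q-N+2\geq2$. The points $\ux_0$ with $\ux(t)\in\cS$ for some $t\in[0,1)$ thus lie in a semialgebraic set of dimension at most $n-1$. Its preimage under the submersion $\ux|_U$ is null. Now apply Lemma \ref{lem-cont}.
\end{proof}

\section{A lower bound on the NTK for all widths}\label{sec-cone}

In this section we prove Theorem \ref{thm-cone}. We first compress any network to bounded width. This attaches to each neuron a scale, which may be arbitrarily small. We then prove a Sard theorem that is uniform in these scales.

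\subsection{Weighted networks}

A {\em weighted network} consists of parameters $\vartheta=(A_\ell,\beta_\ell)_{\ell=1}^{L+1}$ and unit vectors $\gamma_\ell\in\R^{M_\ell}$ with positive entries, $\ell=1,\dots,L$. With $H_0$ the matrix of inputs, we set
\[
 Z_\ell:=A_\ell H_{\ell-1}+\beta_\ell u_N^T,\qquad
 \zeta_{\ell,ij}:=Z_{\ell,ij}/\gamma_{\ell,i},\qquad
 H_{\ell,ij}:=\gamma_{\ell,i}\,\sigma(\zeta_{\ell,ij}).
\]
The output is $F(\vartheta,\gamma):=Z_{L+1}$. We define $\sz{\vartheta}$ as before, and
\[
 \nu(\vartheta,\gamma):=\min_{\xi\in\R^n,\,|\xi|=1}|\nabla_\vartheta(\xi\cdot F)| .
\]
The choice $\gamma_{\ell,i}=M_\ell^{-1/2}$ gives the original network in the coordinates \eqref{eq-norm}, with $F=\ux$ and $\nu=\nu_\mu$.

Given $\xi\in\R^{Q\times N}$, put $B_{L+1}:=\xi$, and for $\ell=L,\dots,1$,
\[
 G_\ell:=A_{\ell+1}^TB_{\ell+1},\qquad B_{\ell,ij}:=\sigma'(\zeta_{\ell,ij})\,G_{\ell,ij} .
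\]
These are the gradients of $\xi\cdot F$ with respect to $H_\ell$ and $Z_\ell$, respectively. Hence
\begin{equation}\label{eq-back}
 \nabla_{A_\ell}(\xi\cdot F)=B_\ell H_{\ell-1}^T,\qquad\nabla_{\beta_\ell}(\xi\cdot F)=B_\ell u_N .
\end{equation}

\subsection{Reduction of the widths}

\begin{lemma}\label{lem-red}
For every weighted network $(\vartheta,\gamma)$ there is a weighted network $(\hat\vartheta,\hat\gamma)$ with all hidden widths at most $m_*:=(2N+1)(4N+1)$, such that
\[
 F(\hat\vartheta,\hat\gamma)=F(\vartheta,\gamma),\qquad
 \sz{\hat\vartheta}\leq\sz{\vartheta},\qquad
 \nu(\hat\vartheta,\hat\gamma)\leq\nu(\vartheta,\gamma).
\]
\end{lemma}

\begin{proof}
Let $\xi$ attain the minimum in $\nu(\vartheta,\gamma)$. For $1\leq\ell\leq L$, let $E_\ell\subset\R^{M_\ell}$ be spanned by $\gamma_\ell$ and the columns of $Z_\ell,H_\ell,G_\ell,B_\ell$, and let $P_\ell$ be the orthoprojector onto $E_\ell$. Since $\dim E_\ell\leq4N+1$, the quadratic forms on $E_\ell$ form a space of dimension at most $m_*$. The form $|v|^2$ is the sum of the forms $v_i^2$. By Carath\'eodory's theorem for cones, there are a set $I_\ell$ of at most $m_*$ indices and numbers $c_{\ell,i}>0$ such that
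\[
 |v|^2=\sum_{i\in I_\ell}c_{\ell,i}^2v_i^2\qquad\text{for all }v\in E_\ell .
\]
Define $V_\ell v:=(c_{\ell,i}(P_\ell v)_i)_{i\in I_\ell}$, so that $V_\ell^TV_\ell=P_\ell$. Let $V_0$ and $V_{L+1}$ be identity matrices, and put
\[
 \hat A_\ell:=V_\ell A_\ell V_{\ell-1}^T,\qquad\hat\beta_\ell:=V_\ell\beta_\ell,\qquad\hat\gamma_\ell:=V_\ell\gamma_\ell .
\]
Then $\hat\gamma_\ell$ is a unit vector with positive entries $c_{\ell,i}\gamma_{\ell,i}$, and $\sz{\hat\vartheta}\leq\sz{\vartheta}$.

Suppose that $\hat H_{\ell-1}=V_{\ell-1}H_{\ell-1}$, which is true for $\ell=1$. Since $V_{\ell-1}^TV_{\ell-1}H_{\ell-1}=H_{\ell-1}$, we get $\hat Z_\ell=V_\ell Z_\ell$. For $\ell\le L$ and $i\in I_\ell$, both the $i$-th row of $Z_\ell$ and $\gamma_{\ell,i}$ have been multiplied by $c_{\ell,i}$. Thus $\hat\zeta_{\ell,ij}=\zeta_{\ell,ij}$, and $\hat H_\ell=V_\ell H_\ell$. By induction, the outputs agree.

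Now use the same $\xi$ in the new network. If $\hat B_{\ell+1}=V_{\ell+1}B_{\ell+1}$, which is true for $\ell=L$, then $\hat G_\ell=V_\ell G_\ell$. Since $\hat\zeta_{\ell,ij}=\zeta_{\ell,ij}$, also $\hat B_\ell=V_\ell B_\ell$. By \eqref{eq-back}, the new gradients are $V_\ell B_\ell H_{\ell-1}^TV_{\ell-1}^T$ and $V_\ell B_\ell u_N$. They have the same norms as the old ones, because each $V_\ell$ is isometric on $E_\ell$.
\end{proof}

\subsection{Volume of the nearly critical values}

Fix the widths and a cube $\Omega\subset\R^n$. For $R\geq2$ and $0<r\leq\frac12$, let $\Sigma(R,r)$ be the set of $\ux\in\Omega$ for which there is a weighted network of these widths with
\begin{equation}\label{eq-near}
 \sz{\vartheta}\leq R,\qquad|F(\vartheta,\gamma)-\ux|\leq r,\qquad\nu(\vartheta,\gamma)\leq\frac r{R\log R} .
\end{equation}

\begin{lemma}\label{lem-vol}
We have $\vol(\Sigma(R,r))\leq C\sqrt r$, with $C$ independent of $R$ and $r$.
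\end{lemma}

\begin{proof}
Put $\delta:=r/\log R$, so that $\delta\leq r/\log2<1$. Let $(\vartheta,\gamma)$ satisfy \eqref{eq-near}, and let $\xi$ attain $\nu$. The formulas for $F$ make sense for all positive $\gamma_{\ell,i}$, and we first bound the derivatives in these variables. We have
\[
 \partial_{\gamma_{\ell,i}}(\xi\cdot F)=\sum_jG_{\ell,ij}\big(\sigma(\zeta_{\ell,ij})-\zeta_{\ell,ij}\sigma'(\zeta_{\ell,ij})\big),
\]
which is at most $CR^L$ in modulus, by (A). Multiplying by $\gamma_{\ell,i}$, we also find
\[
 \gamma_{\ell,i}\,\partial_{\gamma_{\ell,i}}(\xi\cdot F)=\sum_jG_{\ell,ij}H_{\ell,ij}-\sum_jB_{\ell,ij}Z_{\ell,ij} .
\]
By \eqref{eq-back}, the first sum is the inner product of the $i$-th column of $A_{\ell+1}$ with the corresponding part of $\nabla_\vartheta(\xi\cdot F)$. The second sum is the analogous inner product for the $i$-th row of $(A_\ell,\beta_\ell)$. The right hand side is thus at most $3R\nu\leq3\delta$ in modulus. Altogether,
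\begin{equation}\label{eq-psi}
 |\partial_{\gamma_{\ell,i}}(\xi\cdot F)|\leq C\psi(\gamma_{\ell,i}),\qquad\psi(a):=\min\{R^L,\delta/a\},
\end{equation}
and
\begin{equation}\label{eq-psiint}
 \int_0^1\psi(a)\,da=\delta\Big(1+\log\frac{R^L}\delta\Big)=\delta+Lr+\delta\log\frac1\delta\leq C\sqrt r .
\end{equation}

By (O2), we can choose $(\vartheta,\gamma,\xi)$ as above as a definable function of $(\ux,R,r)$. Fix $R$ and $r$, write $\Sigma=\Sigma(R,r)$, and let
\[
 \Delta(\ux):=F(\vartheta(\ux),\gamma(\ux))-\ux .
\]
By (O4), we may differentiate this identity at almost every point of $\Sigma$. We apply the derivative $\partial_k$ in the $k$-th coordinate of $\ux$, and then take the inner product with $\xi(\ux)$. The term $\ux$ contributes $\xi_k$. Since $\sum_k|\xi_k|\geq1$, we obtain from \eqref{eq-psi} that
\begin{equation}\label{eq-one}
 1\leq\sum_{k=1}^n\Big(|\partial_k\Delta|+\frac\delta R\,|\partial_k\vartheta|
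 +C\sum_{\ell,i}\psi(\gamma_{\ell,i})\,|\partial_k\gamma_{\ell,i}|\Big)\qquad\text{a.e. on }\Sigma .
\end{equation}

Let $f$ be a component of $\Delta$, $\vartheta$ or $\gamma$. By (O3), the restriction of $f$ to any line parallel to a coordinate axis has at most $J$ intervals of monotonicity, where $J$ does not depend on the line, on $R$, or on $r$. Substitution on these intervals and Fubini's theorem give
\[
 \int_\Sigma\chi(f)\,|\partial_kf|\,d\ux\leq C\int_{f(\Sigma)}\chi(a)\,da
\]
for every Borel function $\chi\geq0$, with $C$ depending only on $J$ and $\Omega$. The components of $\Delta$, $\vartheta$ and $\gamma$ take values in $[-r,r]$, $[-R,R]$ and $(0,1]$, respectively. Integrating \eqref{eq-one} over $\Sigma$ and using \eqref{eq-psiint}, we arrive at $\vol(\Sigma)\leq C(r+\delta+\sqrt r)\le C\sqrt r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-cone}}

Let $\cS$ be the set of all limits of outputs $F(\vartheta_k,\gamma_k)$ along sequences of weighted networks, of arbitrary and varying widths, such that
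\[
 \nu(\vartheta_k,\gamma_k)\,\sz{\vartheta_k}\log\sz{\vartheta_k}\to0 .
\]
A diagonal argument shows that $\cS$ is closed. If (b) failed for some $\cK$, there would be such a sequence with outputs in $\cK$, and a subsequence would produce a point of $\cK\cap\cS$. This proves (b).

For (a), replace $(A_{L+1},\beta_{L+1})$ by $(\Phi A_{L+1},\Phi\beta_{L+1}+b)$. This transforms the output as required. If we also replace $\xi$ by $\Phi^{-T}\xi$, the gradients \eqref{eq-back} are unchanged for $\ell\leq L$, and are multiplied by $\Phi^{-T}$ for $\ell=L+1$. So $\nu$ and $\sz{\vartheta}$ grow at most by factors that depend only on $\Phi$ and $b$, and (a) follows.

By Lemma \ref{lem-red}, $\cS$ is a finite union of sets $\cS'$ defined in the same way, each with one fixed choice of widths at most $m_*$. Every $\cS'$ is definable, and hence so is $\cS$. It remains to show that $\cS'\cap\Omega$ is null for each cube $\Omega$.

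Let $\ux\in\cS'\cap\Omega$. By (O2), there is a definable curve $(\vartheta_p,\gamma_p)$, $0<p<1$, along which $|F-\ux|\leq p$ and $\nu\sz{\vartheta}\log\sz{\vartheta}\leq p$. By (O3), $\sz{\vartheta_p}$ is continuous and monotone for small $p$. There are two possibilities.

If $\sz{\vartheta_p}$ stays bounded as $p\to0$, then $\ux\in\bigcap_r\Sigma(k,r)$ for some integer $k\geq2$. By Lemma \ref{lem-vol}, such points form a null set.

Otherwise $\sz{\vartheta_p}\to\infty$, and by continuity it takes every large integer value $k$, at parameters $p_k\to0$. For each fixed $r$, we then have $\ux\in\Sigma(k,r)$ for all large $k$. By Fatou's lemma and Lemma \ref{lem-vol}, such points lie in a set of measure at most $C\sqrt r$. Letting $r\to0$ completes the proof.
\qed

\section{Minimally overparametrized DL networks}\label{sec-min}

We now fix the widths, take $g$ Euclidean, and start near a point $\uZ_\sharp$ with
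\begin{equation}\label{eq-zero}
 \uZ_\sharp\in U,\qquad\ux[\uZ_\sharp]=0 .
\end{equation}
The theorem of \cite{ch} is vacuous unless $U\neq\emptyset$. Whenever $U\neq\emptyset$ for the widths $(M_\ell)$, a point \eqref{eq-zero} exists for the widths $(2M_\ell)$. Namely, as in \cite{cob}, we run two copies of a full rank network in parallel and subtract their outputs. The derivatives in the first copy and in the output bias already have rank $n$. The next theorem therefore applies with at most four times the least number of parameters that admits full rank; see \cite{mt} for this number in shallow networks.

\begin{theorem}\label{thm-min}
Let $\uZ_\sharp$ satisfy \eqref{eq-zero}.
\begin{itemize}
\item[(a)] If $\uy\notin\cS$, there is a neighborhood of $\uZ_\sharp$ such that for all $\uZ_0$ in it and all $\kappa>0$, the orbit with target $\kappa\uy$ satisfies \eqref{eq-rate} and \eqref{eq-par}.
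\item[(b)] Let $\uy\in\R^n$ be arbitrary, and let $\uZ_0$ be uniformly distributed in the ball of radius $\epsilon$ around $\uZ_\sharp$. With probability tending to $1$ as $\epsilon\to0$, the orbit with target $\uy$ satisfies \eqref{eq-rate}, has finite length, and converges to a global minimizer with zero cost.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\uy$ has positive distance from $\cS$, we have $\Lambda_{\uy}(e)\leq C|e|$ for all $e$. As $\nu_g$ is bounded below near $\uZ_\sharp$, Proposition \ref{prp-crit} applies to all $\uZ_0$ sufficiently close to $\uZ_\sharp$.

(b) There is $t_0\in(0,1)$ such that, for all small $\epsilon$, all orbits under consideration exist on $[0,t_0]$ and stay within distance $1$ of $\uZ_\sharp$ on this interval. Put $R:=(|\uZ_\sharp|+3)/t_0$. For $0<\rho<\rho_{\uy}(e)$, we define
\[
 \omega_e(\rho):=\max\big\{|\Pen[D[\uZ]]e|\;\big|\;|\uZ|\leq R,\ \ux[\uZ]=\uy+\rho e\big\}.
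\]
The maximum is over a compact subset of $U$, and is taken to be $0$ if this set is empty. The function $\omega$ is definable in $(e,\rho)$.

We claim that $\omega_e$ is integrable near $0$ whenever $\rho_{\uy}(e)>0$. By (O1), the set above is either empty for all small $\rho$, or nonempty for all small $\rho$. In the second case, choose a definable maximizer $\eta(\rho)$. By (O3), its coordinates are $C^1$ and monotone for small $\rho$. They are bounded, so $|\eta'|$ is integrable near $0$. Differentiating $\ux[\eta(\rho)]=\uy+\rho e$ gives $D\eta'=e$. Hence $\omega_e\leq|\eta'|$, which proves the claim.

We call $e$ {\em $\epsilon$-good} if
\[
 \epsilon/t_0<\rho_{\uy}(e)\qquad\text{and}\qquad\int_0^{\epsilon/t_0}\omega_e(\rho)\,d\rho\leq1 .
\]
By \eqref{eq-ae} and the claim, almost every $e$ is $\epsilon$-good for all small $\epsilon$. Since $\ux$ is a $C^1$ submersion near $\uZ_\sharp$, the random vector $e:=\ux_0/\epsilon$ has bounded support and bounded density, uniformly for small $\epsilon$. By dominated convergence, it is $\epsilon$-good with probability tending to $1$. Assume from now on that it is.

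For $t_0\leq t<1$, we have
\[
 \ux(t)=t\big(\uy+\rho(t)e\big),\qquad\rho(t):=\epsilon(1-t)/t\in(0,\epsilon/t_0).
\]
Thus $\ux(t)\notin\cS$, and the orbit is global by Lemma \ref{lem-cont}. To bound its length, write $\uZ=(w,a)$ with $a=(W_{L+1},b_{L+1})$. The output is linear in $a$, so that
\begin{equation}\label{eq-hom}
 \ux[w,t\tilde a]=t\,\ux[w,\tilde a]\qquad\text{for all }w,\tilde a,t .
\end{equation}
The point $\tilde\uZ:=(w,a/t)$ therefore has output $\uy+\rho(t)e$, and $|\tilde\uZ|\leq|\uZ|/t$. As long as $|\uZ|/t\leq R$, the vector
\[
 (\eta_w,\eta_a):=\rho'(t)\,\Pen[D[\tilde\uZ]]e
\]
has length at most $\omega_e(\rho)|\rho'|$. Differentiating \eqref{eq-hom} in the direction $(\eta_w,\eta_a,1)$, we find
\[
 D[\uZ]\big(\eta_w,\;a/t+t\eta_a\big)=\uy+\rho e+t\rho'e=\uy-\ux_0 .
\]
Since $\partial_t\uZ$ is the shortest vector with this image,
\begin{equation}\label{eq-speed}
 |\partial_t\uZ|\leq\frac{|\uZ|}t+\omega_e(\rho)|\rho'|,\qquad\text{hence}\qquad
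 \partial_t\frac{|\uZ|}t\leq\frac{\omega_e(\rho)|\rho'|}{t_0}\quad\text{a.e.}
\end{equation}
Integration from $t_0$ gives $|\uZ|/t\leq(|\uZ_\sharp|+2)/t_0<R$. By continuity, \eqref{eq-speed} thus holds on all of $[t_0,1)$, and this part of the orbit has length at most $R+1$. So $\uZ$ converges as $t\to1$, and its limit has output $\uy$.
\end{proof}

\section{Rank loss in finite time}\label{sec-loss}

Finally, we show that the probability in Theorem \ref{thm-main} can be less than $1$ at every width, and that the condition $\ux[\uZ_\sharp]=0$ cannot be dropped from Theorem \ref{thm-min}. The construction splits one neuron into many, as in Fukumizu and Amari \cite{fa}.

\begin{proposition}
Let $L=M=Q=1$, with inputs $(z_j)=(-2,-1,0,1,2)$ and target $\uy=(0,1,0,1,0)$. There is a real analytic, non-affine $\sigma$ satisfying (A) with the following property. For every width $m\geq2$ and every $g$, there is an open subset of $U$, which meets $\{b_2=0\}$, whose orbits under \eqref{eq-flow} reach a point of rank $4<N$ in finite time.
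\end{proposition}

\begin{proof}
The vector $\xi=(1,-4,6,-4,1)$ is orthogonal to $(z_j^k)_j$ for $k=0,1,2,3$. By Hermite interpolation, there is a polynomial $p$ of degree at most $14$ such that $\sigma(z):=p(z)/(1+z^2)^7$ satisfies
\[
 \sigma(z_j)=z_j^3,\qquad\sigma'(z_j)=z_j,\qquad\sigma''(z_j)=\xi_j .
\]
This bounded rational function satisfies (A). For $v=(w,b)\in\R^2$, let $\phi(v):=(\sigma(wz_j+b))_j$. Then $\ux=\sum_{i=1}^ma_i\phi(v_i)+b_2u_N$.

At $v_\circ=(1,0)$, the vectors $u_N,\partial_b\phi,\partial_w\phi,\phi$ form a basis of $\xi^\perp$. The Hessian of $\xi\cdot\phi$ at $v_\circ$ is $\sum_j\xi_j^2(z_j,1)^T(z_j,1)$, which is positive definite. Near $(1,v_\circ,0)$, the map $(\alpha,v,b_2)\mapsto\alpha\phi(v)+b_2u_N$ thus parametrizes a hypersurface. We write it as $\{\Psi=0\}$, with $\Psi$ smooth and $\nabla\Psi(\phi(v_\circ))=\xi$.

Let $\uZ_\circ$ be given by $a_i=1/m$, $v_i=v_\circ$ and $b_2=0$. We work in a small closed ball ${\mathcal B}$ around $\uZ_\circ$, and put
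\[
 \alpha:=\sum_ia_i,\qquad\bar v:=\frac1\alpha\sum_ia_iv_i,\qquad d_i:=v_i-\bar v,\qquad
 q:=\frac12\sum_ia_i\phi''(\bar v)[d_i,d_i].
\]
Since $\sum_ia_id_i=0$, Taylor's formula gives $\ux=\alpha\phi(\bar v)+b_2u_N+q+O(|d|^3)$. If ${\mathcal B}$ is small, both $\xi\cdot q$ and $\Psi(\ux)$ are therefore bounded above and below by positive multiples of $|d|^2$.

Consider the four variations $\delta b_2=1$; $\delta v_i=(0,1)$ for all $i$; $\delta v_i=(1,0)$ for all $i$; and $\delta a_i=a_i$ for all $i$. Their images under $D$ are close to the above basis of $\xi^\perp$. If $d=0$, they span the range of $D$, and the rank is $4$. If $d\neq0$, the variation $\delta v_i=d_i/|d|^2$ has length $O(|d|^{-1})$ and image $2q/|d|^2+O(|d|)$. This image is bounded, and its $\xi$-component is bounded below. The five images then form a uniformly nondegenerate basis of $\R^5$, so that
\[
 \nu_g\geq c|d|\geq c'\sqrt{\Psi(\ux)}\qquad\text{on }{\mathcal B}.
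\]

Finally, $\xi\cdot(\uy-\phi(v_\circ))=-8$. After shrinking ${\mathcal B}$, we thus have $\partial_t\Psi(\ux(t))\leq-1$ along any orbit of \eqref{eq-lift} that starts in ${\mathcal B}\cap U$, for as long as it stays in ${\mathcal B}$. During this time $\Psi$ is positive, and the orbit has length at most
\[
 C\int_0^{\Psi(\ux_0)}a^{-1/2}\,da=2C\sqrt{\Psi(\ux_0)} .
\]
If $\uZ_0$ has $d\neq0$ and is sufficiently close to $\uZ_\circ$, the orbit therefore never leaves ${\mathcal B}$, and $T\leq\Psi(\ux_0)<1$. It converges as $t\to T$. By maximality of $T$, the limit lies in ${\mathcal B}\setminus U$, where the rank is $4$.
\end{proof}

\end{document}
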